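# Excess Risk Bounds for Positive-Unlabeled Classification under Class-Prior Shift: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can be built from positive and unlabeled (PU) data by thresholding an estimated density ratio. The main theorem of Nakajima and Sugiyama (2021) bounds its excess risk, under any shift of the class-prior and the cost, by the Bregman divergence of the estimate. We prove this theorem, with the same constant, from one identity between densities and one sign inequality. The same argument covers an estimated threshold and removes a factor of up to two from their bound for that case. We also give an elementary proof of their guarantee for class-prior estimation. That guarantee holds as stated whenever the score has positive AUC risk. In the remaining case it can fail, and we prove a replacement.

## 1 Introduction

In positive-unlabeled (PU) classification, a binary classifier has to be learned although no sample is labeled as negative (Elkan and Noto, 2008). A standard approach eliminates the negative density from the risk, using the fact that the unlabeled density is a mixture of the two classes (du Plessis et al., 2014). Charoenphakdee and Sugiyama (2019) extended this approach to *class-prior shift*, where the proportion of positives changes at test time. They also showed that such a shift is equivalent to a change of the misclassification cost.

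Nakajima and Sugiyama (2021), hereafter NS, proposed to fit the ratio of the positive density to the unlabeled density first, and to choose a threshold at test time. Their main theorem (NS Theorem 2; we follow the arXiv version throughout) bounds the test excess risk by the Bregman divergence minimized in training. NS Theorem 1 is the case without shift, and NS Theorem 5 is an extension to estimated thresholds. A separate result, NS Theorem 3, controls their class-prior estimator through the area under the ROC curve (AUC).

Their proof of the main theorem starts from the excess risk formula of Scott (2012), bounds the two types of error, and transfers the result to the test distribution by a change of cost. The first two stages follow the classical analysis of plug-in rules (Devroye et al., 1996, Theorem 2.2), whose cost-sensitive versions appear in Narasimhan et al. (2015, 2024). We instead compare the thresholded model with an arbitrary classifier, directly under the test risk. The comparison uses the sign inequality from the proof of the lemma of Neyman and Pearson (1933). Table 1 lists the steps that are removed or replaced.

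**Table 1.** Ingredients of the proofs.

| Result | NS | This paper |
|---|---|---|
| Bound without shift | Bayes classifier, excess risk formula, two error types | One sign inequality |
| Bound under shift | Reduction to a new training cost | The same inequality |
| Estimated threshold | A further risk decomposition | The same inequality |
| Class-prior: sampling error | VC and Rademacher bounds, series expansions | Binomial tail bound |
| Class-prior: AUC terms | Dominance and concavity of the optimal ROC curve, differentiation and inversion of an area | Averaging one linear inequality, one reordering of the score |

This paper contributes the following: (i) a single short proof of NS Theorems 1, 2 and 5 at full strength, (ii) an elementary proof of NS Theorem 3 for scores with positive AUC risk, and (iii) a counterexample and a corrected bound for scores with zero AUC risk.

## 2 Preliminaries

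This section fixes the notation and recalls the quantities to be bounded. All sets and functions are assumed measurable.

### 2.1 Problem formulation

Let $p_+$ and $p_-$ be the class-conditional densities on $\mathbb R^d$, let $\pi\in(0,1)$ be the training class-prior, and let
$$p=\pi p_++(1-\pi)p_-$$
be the unlabeled density. We write $P_+,P_-,P$ for the corresponding distributions and $\mathbb E_{\mathrm U}$ for expectation under $P$. We are given two independent i.i.d. samples, of size $n_{\mathrm P}$ from $P_+$ and of size $n_{\mathrm U}$ from $P$. Their empirical distributions are $\widehat P_+$ and $\widehat P$.

### 2.2 Cost-sensitive classification

Let $\pi'\in(0,1)$ and $c'\in(0,1)$ be the class-prior and the false-positive cost at test time. The risk of $g:\mathbb R^d\to\mathbb R$ is
$$R_{\pi',c'}(g)=(1-c')\pi'\,P_+(\operatorname{sign}g=-1)+c'(1-\pi')\,P_-(\operatorname{sign}g=+1),\tag{1}$$
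and $R^*_{\pi',c'}=\inf_gR_{\pi',c'}(g)$. Either convention $\operatorname{sign}(0)=\pm1$ may be used.

### 2.3 Class-prior estimation

The distribution $P_-$ is *irreducible* with respect to $P_+$ if it does not contain $P_+$ as a mixture component (Blanchard et al., 2010). Equivalently, no $\kappa>0$ satisfies $p_-\ge\kappa p_+$ almost everywhere. Irreducibility implies
$$w(\kappa):=P_+(p_-\le\kappa p_+)>0\quad\text{for every }\kappa>0,\tag{2}$$
because $w(\kappa)=0$ would force $p_-\ge\kappa p_+$ almost everywhere. As in NS, this assumption is used only for estimating the class-prior.

The AUC risk of a score $s:\mathbb R^d\to\mathbb R$ is
$$R_{\mathrm{AUC}}(s)=\Pr\big(s(X^-)\ge s(X^+)\big),$$
where $X^+\sim P_+$ and $X^-\sim P_-$ are independent. We put $R^*_{\mathrm{AUC}}=\inf_sR_{\mathrm{AUC}}(s)$.

### 2.4 Density ratio estimation

Let $r^*=p_+/p$, with $r^*=0$ where $p=0$, and let $r:\mathbb R^d\to[0,\infty)$ be a model. The Bregman divergence generated by $f$ is
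$$\mathrm{BR}_f(r^*\,\|\,r)=\mathbb E_{\mathrm U}\big[f(r^*)-f(r)-f'(r)(r^*-r)\big].$$
If $f$ is $\mu$-strongly convex, that is, $f''\ge\mu>0$ on $[0,\infty)$, then the integrand is at least $\frac\mu2(r-r^*)^2$ by Taylor's theorem. Hence
$$\mathbb E_{\mathrm U}|r-r^*|\le\sqrt{\mathbb E_{\mathrm U}[(r-r^*)^2]}\le\sqrt{\tfrac2\mu\mathrm{BR}_f(r^*\,\|\,r)}.\tag{3}$$

## 3 Density ratio estimation for PU learning

We first state the classification bound and then the bounds for the class-prior. The proofs are collected in Appendix A.

### 3.1 Excess risk bounds

The constants of NS are
$$c_0=\frac{c'\pi(1-\pi')}{(1-c')(1-\pi)\pi'+c'\pi(1-\pi')},\qquad C=\pi\,\frac{c'+\pi'-2c'\pi'}{c_0+\pi-2c_0\pi},\qquad\theta=\frac{c_0}{\pi}.$$

**Theorem 1.** *Suppose that $f$ is $\mu$-strongly convex. For all $\pi,\pi',c'\in(0,1)$, $r:\mathbb R^d\to[0,\infty)$ and $t\in\mathbb R$, the classifier $h=\operatorname{sign}(r-t)$ satisfies*
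$$R_{\pi',c'}(h)-R^*_{\pi',c'}\le C\left(\sqrt{\frac2\mu\mathrm{BR}_f(r^*\,\|\,r)}+|t-\theta|\right).$$

At $t=\theta$ we have $h=\operatorname{sign}(\pi r-c_0)$, and the statement is exactly the main theorem, NS Theorem 2. If also $\pi'=\pi$, then $c_0=c'$ and $C=\pi$, which gives NS Theorem 1. Taking $t$ to be an estimate $\hat\theta$ gives NS Theorem 5, with its factor $1+\omega_{\hat\theta}\in[1,2]$ in front of the square root replaced by $1$.

### 3.2 Estimating the class-priors

Let $r:\mathbb R^d\to[0,\infty)$ be fixed independently of the samples, as when a validation set is used. For a constant $\gamma\in(0,1)$, put
$$\varepsilon_n=\sqrt{\frac{4\log(en/2)}n}+\sqrt{\frac{\log(2n)}{2n}},\qquad\bar\gamma=\frac{\max(\varepsilon_{n_{\mathrm P}},\varepsilon_{n_{\mathrm U}})}\gamma.$$
By a *level set* we mean a set $\{r\ge t\}$ with $t\in\mathbb R$. The estimator of NS is
$$\hat\pi=\inf\left\{\frac{\widehat P(A)}{\widehat P_+(A)}:A\text{ is a level set and }\widehat P_+(A)>\bar\gamma\right\}.\tag{4}$$
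The sets $\{r>t\}$ would give the same estimator, since they cut out the same subsets of the samples. We assume $\bar\gamma<1$, as otherwise no set is admissible. Then $A=\mathbb R^d$ is admissible, so $0\le\hat\pi\le1$.

Define
$$\Delta=R_{\mathrm{AUC}}(r)-R^*_{\mathrm{AUC}},\qquad\Phi(z)=\inf_{\kappa>0}\left\{\kappa+\frac{2z}{w(\kappa)^2}\right\}\quad(z\ge0).$$
Under irreducibility, $0<w(\kappa)\le1$ by Eq. (2). Thus $\Phi$ is finite and strictly increasing, and $\Phi(z)\to0$ as $z\to0$.

**Theorem 2.** *Suppose that $P_-$ is irreducible with respect to $P_+$. With probability at least $(1-1/n_{\mathrm P})(1-1/n_{\mathrm U})$,*
$$-4\sqrt{\bar\gamma}\;\le\;\hat\pi-\pi\;\le\;\min\big\{2(1-\pi)R_{\mathrm{AUC}}(r)+10\bar\gamma,\ \Phi(\Delta+5\bar\gamma)\big\}.$$

This yields the conclusion of NS Theorem 3 in its original form.

**Corollary 1.** *Suppose in addition that $R_{\mathrm{AUC}}(r)>0$. With the same probability,*
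$$|\hat\pi-\pi|\le\xi(\Delta)+\mathcal O\left(\sqrt{\frac{\log n_{\mathrm P}}{n_{\mathrm P}}}+\sqrt{\frac{\log n_{\mathrm U}}{n_{\mathrm U}}}\right),\tag{5}$$
*where $\xi$ is increasing, $\xi(\Delta)\le2(1-\pi)R_{\mathrm{AUC}}(r)$, and $\xi(0)\to0$ as $\bar\gamma\to0$. The function $\xi$ does not depend on $r$. The implied constant depends only on $\gamma$ and a positive lower bound for $(1-\pi)R_{\mathrm{AUC}}(r)$, so it is uniform in $r$ when $R^*_{\mathrm{AUC}}>0$.*

NS require only the weaker bound $\xi(\Delta)\le2(1-\pi)R_{\mathrm{AUC}}(r)/(1-\bar\gamma^2)$. They do not assume $R_{\mathrm{AUC}}(r)>0$, but Section 4.2 shows that this assumption cannot be dropped. Both results also apply to $\pi'$ when the unlabeled sample is replaced throughout by a test sample.

## 4 Discussions

Here we explain where the proofs become simpler, and we examine the case excluded from Corollary 1.

### 4.1 Comparison to existing proofs

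The shortest earlier route to the main theorem that we know combines a plug-in bound with the reduction from prior shift to cost. That route is already short, and the ideas we use are classical. The saving comes from applying them in a different order.

Once the negative density is eliminated from the test risk, as in Charoenphakdee and Sugiyama (2019), changing the prediction at $x$ from $-1$ to $+1$ costs $C(\theta-r^*(x))p(x)$. Both the threshold and the constant appear in this expression, so no auxiliary classification problem is needed. The Neyman–Pearson sign inequality holds against every competitor, so the class posterior, the Bayes classifier and the excess risk formula are not needed either. A threshold error enters through the triangle inequality, as it does in the analysis of the F-score by Chzhen (2019).

For the class-prior, we clear the denominator in Eq. (4) and average the resulting linear inequality over thresholds drawn from the positive class. This produces the AUC risk directly. To reach the *excess* AUC risk, we move a likelihood-ratio level set to the top of the ranking and count the pairs whose order changes. This exchange is suggested by the known optimality of likelihood-ratio ranking (Clémençon et al., 2008), but that result is not used.

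### 4.2 Convergence rate for a perfect ranking

If $R_{\mathrm{AUC}}(r)=0$, the conditions of NS Theorem 3 force $\xi(\Delta)\le0$. For $n_{\mathrm P}=n_{\mathrm U}=n$, Eq. (5) would then give an error of $\mathcal O(\sqrt{\log n/n})$ with probability tending to one. The next proposition shows that the error can be much larger.

**Proposition 1.** *Let $P_+$ and $P_-$ be uniform on $[1,2]$ and $[0,1]$ respectively. Let $\pi=1/2$, $r(x)=|x|$ and $n_{\mathrm P}=n_{\mathrm U}=n$. Then irreducibility holds and $R_{\mathrm{AUC}}(r)=0$. However, for all large $n$, with probability at least $0.07$,*
$$\pi-\hat\pi\ge\frac1{2\sqrt{n\bar\gamma}}=\Theta\big((n\log n)^{-1/4}\big).$$

The gap in the original proof is that $\varepsilon_n/\widehat P_+(A)$ is treated as $\mathcal O(\varepsilon_n)$, although $\widehat P_+(A)$ may itself be of order $\varepsilon_n$. Garg et al. (2021, Lemma 1) retain this denominator in their analysis of a related estimator. Theorem 2 remains valid in the example, and its term $4\sqrt{\bar\gamma}$ is sharp there up to a factor of order $\sqrt{\log n}$. The main theorem of NS is unaffected.

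## 5 Conclusions

We proved the excess risk bounds of Nakajima and Sugiyama for the unshifted problem, the shifted problem and an estimated threshold by a single comparison. We also derived their class-prior guarantee without ROC geometry, and corrected it for scores with zero AUC risk. Determining the best dependence of the class-prior error on the excess AUC risk is left for future work.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Let $a=(1-c')\pi'$ and $b=c'(1-\pi')$ be the weights in Eq. (1), and let $D=(1-\pi)a+\pi b$. Then $c_0=\pi b/D$ and $1-c_0=(1-\pi)a/D$, so the constants are
$$\theta=\frac bD,\qquad C=\frac{\pi(a+b)}{\pi(1-c_0)+(1-\pi)c_0}=\frac D{1-\pi}.$$
Since $(1-\pi)p_-=p-\pi p_+$,
$$bp_--ap_+=\frac{bp-Dp_+}{1-\pi}=C(\theta-r^*)p.$$

We may assume that the divergence is finite. For any $g$, put $u=1\{h=+1\}-1\{\operatorname{sign}g=+1\}$. Then $|u|\le1$. Also $(r-t)u\ge0$, because $u\ge0$ where $r>t$ and $u\le0$ where $r<t$. Therefore
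$$
\begin{aligned}
R_{\pi',c'}(h)-R_{\pi',c'}(g)&=\int(bp_--ap_+)u\,\mathrm dx=C\,\mathbb E_{\mathrm U}[(\theta-r^*)u]\\
&\le C\,\mathbb E_{\mathrm U}[(\theta-r^*+r-t)u]\le C\big(\mathbb E_{\mathrm U}|r-r^*|+|t-\theta|\big).
\end{aligned}
$$
Take the supremum over $g$ and apply Eq. (3). ∎

### A.2 Proof of Theorem 2

We use a one-dimensional form of the standard relative deviation bounds (see Boucheron et al., 2005, Section 5), and include its proof.

**Lemma 1.** *Let $\widehat Q$ be the empirical distribution of $n$ i.i.d. draws from $Q$. With probability at least $1-1/n$, every level set $A$ satisfies $|\widehat Q(A)^{1/2}-Q(A)^{1/2}|\le\varepsilon_n$.*

*Proof.* By the quantile transform of $-r(X)$, we may write $\widehat Q(A)=F_n(Q(A))$ simultaneously for all level sets, where $F_n$ is the empirical distribution function of $n$ independent uniform variables on $[0,1]$.

For $q,v\in[0,1]$, the Chernoff bound (Hoeffding, 1963, Theorem 1) states that $\Pr(F_n(q)\ge v)$ when $v\ge q$, and $\Pr(F_n(q)\le v)$ when $v\le q$, are at most $e^{-n\,\mathrm{kl}(v,q)}$. Here $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions. It dominates the squared Hellinger distance (Tsybakov, 2009, Lemma 2.4), so $\mathrm{kl}(v,q)\ge(\sqrt v-\sqrt q)^2$.

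Suppose that $|\sqrt v-\sqrt q|>\varepsilon_n$ for some $q\in[0,1]$, where $v=F_n(q)\in\{0,1/n,\dots,1\}$. By monotonicity of $F_n$, either

- $\sqrt v>\varepsilon_n$ and $F_n\big((\sqrt v-\varepsilon_n)^2\big)\ge v$, or
- $\sqrt v<1-\varepsilon_n$ and $F_n\big((\sqrt v+\varepsilon_n)^2\big)\le v$.

As $v$ varies, these are at most $2n$ events. Each has probability at most $e^{-n\varepsilon_n^2}\le(2/(en))^4\le1/(2n^2)$. ∎

By independence, the lemma holds for both samples with the probability stated in the theorem. We work on this event. On every level set, the square roots of the empirical and true probabilities then differ by at most $\bar\gamma$, and the probabilities themselves by at most $2\bar\gamma$.

*Lower bound.* Since $P\ge\pi P_+$, every admissible $A$ in Eq. (4) satisfies
$$\sqrt{\widehat P(A)}\ge\sqrt{\pi P_+(A)}-\bar\gamma\ge\sqrt{\pi\widehat P_+(A)}-2\bar\gamma.$$
Dividing by $\widehat P_+(A)^{1/2}>\sqrt{\bar\gamma}$ and taking the infimum gives $\sqrt\pi-\sqrt{\hat\pi}\le2\sqrt{\bar\gamma}$. Hence $\pi-\hat\pi\le4\sqrt{\bar\gamma}$.

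*First upper bound.* We may assume $\hat\pi>\pi$. Every level set satisfies $\hat\pi\widehat P_+(A)\le\widehat P(A)+\bar\gamma$. This follows from Eq. (4) if $A$ is admissible, and from $\hat\pi\le1$ otherwise. Passing to true probabilities and subtracting $\pi P_+(A)$ gives
$$(\hat\pi-\pi)P_+(A)\le(1-\pi)P_-(A)+5\bar\gamma.\tag{6}$$

Let $A_x=\{x':r(x')\ge r(x)\}$. Then, for every set $S$,
$$\int P_-(A_x)\,\mathrm dP_+(x)=R_{\mathrm{AUC}}(r),\qquad\int_SP_+(A_x)\,\mathrm dP_+(x)\ge\frac{P_+(S)^2}2.\tag{7}$$
The equality is the definition of the AUC risk. The inequality holds by symmetry, since any $x,x'\in S$ satisfy $x'\in A_x$ or $x\in A_{x'}$. Integrating Eq. (6) at $A=A_x$ against $P_+$, and using Eq. (7) with $S=\mathbb R^d$, gives
$$\hat\pi-\pi\le2(1-\pi)R_{\mathrm{AUC}}(r)+10\bar\gamma.$$

*Second upper bound.* Fix $0<\kappa<\hat\pi-\pi$ and let $S=\{p_-\le\kappa p_+\}$. The score $s=r/(1+r)+1_S$ ranks $S$ above its complement and keeps the order of $r$ within each part. Replacing $r$ by $s$ has two effects:

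- It removes the error on every pair with positive point $x\in S$ and negative point in $A_x\setminus S$.
- It can create an error only on pairs with negative point $x\in S$ and positive point in $A_x\setminus S$.

Consequently,
$$
\begin{aligned}
\Delta&\ge R_{\mathrm{AUC}}(r)-R_{\mathrm{AUC}}(s)\\
&\ge\int_SP_-(A_x\setminus S)\,\mathrm dP_+(x)-\int_SP_+(A_x\setminus S)\,\mathrm dP_-(x)\\
&\ge\int_S(P_--\kappa P_+)(A_x\setminus S)\,\mathrm dP_+(x)\\
&\ge\int_S(P_--\kappa P_+)(A_x)\,\mathrm dP_+(x)\\
&\ge(\hat\pi-\pi-\kappa)\frac{w(\kappa)^2}2-5\bar\gamma.
\end{aligned}
$$
The third and fourth lines both use $p_-\le\kappa p_+$ on $S$, and the last uses Eqs. (6) and (7). Thus
$$\hat\pi-\pi\le\kappa+\frac{2(\Delta+5\bar\gamma)}{w(\kappa)^2}.$$
This also holds trivially for $\kappa\ge\hat\pi-\pi$. Take the infimum over $\kappa>0$. ∎

### A.3 Proof of Corollary 1

The function
$$\xi(z)=\min\big\{2(1-\pi)(R^*_{\mathrm{AUC}}+z),\ \Phi(z+5\bar\gamma)+4\sqrt{\bar\gamma}\big\}$$
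has the stated properties, and Theorem 2 gives $\hat\pi-\pi\le\xi(\Delta)+10\bar\gamma$.

For the other direction, let $\rho=2(1-\pi)R_{\mathrm{AUC}}(r)>0$. If $4\sqrt{\bar\gamma}\le\rho$, then $4\sqrt{\bar\gamma}\le\xi(\Delta)$. Otherwise $4\sqrt{\bar\gamma}\le16\bar\gamma/\rho$. In both cases the lower bound of Theorem 2 yields
$$|\hat\pi-\pi|\le\xi(\Delta)+\max\{10,\,16/\rho\}\,\bar\gamma.$$
Since $\gamma$ is fixed, $\bar\gamma$ has the order of the remainder in Eq. (5). ∎

### A.4 Proof of Proposition 1

The two classes are mutually singular and $r$ orders them correctly almost surely, which gives the first two claims.

Take $n$ so large that $\bar\gamma<1/2$. Let $A=\{r\ge2-2\bar\gamma\}$ and $m=n\bar\gamma=\Theta(\sqrt{n\log n})$. The counts $U=n\widehat P(A)$ and $V=n\widehat P_+(A)$ are independent binomial variables with $n$ trials and success probabilities $\bar\gamma$ and $2\bar\gamma$. Since $m\to\infty$ and $\bar\gamma\to0$, the central limit theorem gives
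$$\Pr\big(U\le m-\sqrt m,\ V\ge2m\big)\to\tfrac12\Pr\big(\mathcal N(0,1)\le-1\big)>0.07.$$
On this event $A$ is admissible, and $\hat\pi\le U/V\le\frac12-\frac1{2\sqrt m}$. ∎
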